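# The Exact Threshold for Two Round Compression in Distributed Newton Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—A distributed Newton step uses two rounds of communication, one for gradients and one for directions. When the workers share a quadratic loss, either round alone tolerates any δ-approximate compressor, whatever the condition number κ. We ask when both rounds can be compressed. For quadratic losses with a common minimizer and arbitrary local Hessians with spectra in $[1,\kappa]$, convergence can be guaranteed exactly when $\delta>\kappa/(\kappa+1)$. Below this value, the algorithm of Ghosh, Maity, Mazumdar and Ramchandran can diverge while passing its own safety test at every iteration. For identical workers and compression factors $\delta_1,\delta_2$, we compute the exact worst-case rate for every invertible Hessian and every step size. Some step size guarantees convergence if and only if $\kappa^2(1-\delta_1)(1-\delta_2)<\delta_1\delta_2$. We also locate the threshold for *sign* compression exactly, and that for top-k up to a constant factor.**

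## I. Introduction

Distributed Newton methods such as GIANT [2] and DINGO [3] never transmit a Hessian. The workers first send their gradients. They then apply their own inverse Hessians to the average gradient and send the resulting directions. Ghosh et al. [1] proposed to pass these messages through a δ-approximate compressor, and argued that a constant δ does not affect the order of the convergence rate.

Suppose that all workers hold one quadratic with Hessian $H$. Write $x=w-w^*$ and $g=Hx$, and take a step size $\alpha\in(0,1]$. There are three ways to use a compressor $\mathcal Q$.

1) *Directions only:* The update is $x\mapsto x-\alpha\mathcal Q(x)$. It contracts $\|x\|$ for every $\delta>0$.
2) *Gradients only:* The update is $g\mapsto g-\alpha\mathcal Q(g)$. It contracts $\|g\|$ for every $\delta>0$.
3) *Both rounds:* The update is $x\mapsto x-\alpha\mathcal Q(H^{-1}\mathcal Q(Hx))$.

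The first two do not depend on the conditioning of $H$, but they contract different norms. *When can two individually harmless compressions be combined?* The danger is that $H^{-1}$ magnifies the error of the first round until the second round discards the useful part of the direction. We determine exactly when this can happen.

**Summary of Contributions:** For equal compression factors, the threshold is $\delta=\kappa/(\kappa+1)$ for any number of workers (Theorems 1 and 2). Different, noncommuting local Hessians do not move it. For identical workers and unequal factors, we obtain the exact rate and a product law for stability (Theorem 3 and Corollary 1). The law holds globally for non-quadratic losses when the second round is the more accurate one (Theorem 4). Theorems 5 and 6 show that the standard compressors also fail.

### A. Related Work

*Distributed Second Order Optimization:* The closest work is [1]. Even with one compressed round, the step size in its Theorem 1 is positive only when $1-\delta=O(\kappa^{-2})$, for a fixed test parameter θ. COMRADE [4] compresses one message per iteration, and its guarantee needs $\kappa(1-\delta)$ to be small. Neither gives a matching lower bound. Other methods compress Hessians [5] or combine compression with gradient tracking [6].

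*Gradient Compression:* Sign methods can fail without error feedback [7], and top-k gradient descent can diverge when the workers differ [8]. Composing signs with the orthogonalization step of Muon can produce ascent directions [9]. Our counterexamples use identical workers, exact derivatives, and compressors that each succeed alone.

*Worst-Case Analysis:* Tight rates for gradient and Newton steps with a single relative error appear in [10]. Combining quadratic error constraints through multipliers is a standard idea from robust control [11], [12]. We use it here, solve the resulting problem explicitly, and attain the bound with memoryless compressors.

## II. Background and Problem Statement

There are $m$ workers and $f=\frac1m\sum_i f_i$ on $\mathbb R^d$, with $d\ge2$.

**Definition 1** ([7])**.** *A map $\mathcal Q$ is a δ-approximate compressor if $\|\mathcal Q(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$. For a randomized map, the bound holds in expectation given the past.*

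Let $g_{i,t}$ and $H_{i,t}$ be the gradient and Hessian of $f_i$ at $w_t$. We study

$$\hat g_t=\frac1m\sum_i\mathcal Q_1(g_{i,t}),\qquad p_t=\frac1m\sum_i\mathcal Q_2(H_{i,t}^{-1}\hat g_t),\qquad w_{t+1}=w_t-\alpha p_t,\tag{1}$$

where $\mathcal Q_j$ is $\delta_j$-approximate. With $\mathcal Q_1=\mathcal Q_2=\mathcal Q$, this is Case 1 of the two round algorithm in [1], the only case observed in its experiments. That algorithm accepts the step when

$$\Big\langle p_t,\frac1m\sum_i\mathcal Q(H_{i,t}\hat g_t)\Big\rangle\ge\frac\theta m\sum_i\|\mathcal Q(g_{i,t})\|^2.\tag{2}$$

Our convergence results concern (1), run without this test.

**Notation:** We write $g_t,H_t$ for the gradient and Hessian of $f$, $w^*$ for its critical point, and $f^*=f(w^*)$. We put $K=\kappa+1$ and $\varepsilon_j=1-\delta_j$. Throughout, $\kappa>1$.

**Assumption 1.** *Each $f_i$ is twice continuously differentiable, and $I\preceq\nabla^2f_i\preceq\kappa I$.*

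Taking the lower bound to be $I$ only fixes the scale of $f$. The next assumption is used only where stated.

**Assumption 2.** *All workers hold the same loss.*

The following inequality balances the errors of the two rounds. All proofs are in the Appendix.

**Lemma 1.** *Let $A\succeq I$ be symmetric, let $\vartheta\in[0,1]$, and put $N=\vartheta I+(1-\vartheta)A$. For all vectors $g,\hat g$,*

$$2\langle Ng,A^{-1}\hat g\rangle-\|A^{-1}\hat g\|^2+\|\hat g-g\|^2\ \ge\ \|g\|^2-\vartheta^2\langle g,(A-I)(A+I)^{-1}g\rangle .$$

## III. Equal Compression Factors

Here $\delta_1=\delta_2=\delta$. Define

$$\Delta=1-(\kappa+1)(1-\delta),\qquad \zeta_t^2=\frac1m\sum_i\|g_{i,t}-H_{i,t}H_t^{-1}g_t\|^2 .$$

The margin Δ is positive exactly when $\delta>\kappa/(\kappa+1)$. For quadratic losses, $\zeta_t^2$ equals the constant $\zeta^2=\frac1m\sum_i\|\nabla f_i(w^*)\|^2$.

**Theorem 1.** *Let Assumption 1 hold, let $\delta>\kappa/(\kappa+1)$, and let $0<\alpha\le\Delta/(3\kappa)$. Given the past, iteration (1) satisfies*

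$$\mathbb E f(w_{t+1})\le f(w_t)-\frac{\alpha\Delta}{8}\langle g_t,H_t^{-1}g_t\rangle+\frac{3\alpha(1-\delta)}{2\Delta}\zeta_t^2 .$$

*In particular, for quadratic losses,*

$$\mathbb E f(w_t)-f^*\le\Big(1-\frac{\alpha\Delta}{4}\Big)^t(f(w_0)-f^*)+\frac{6(1-\delta)}{\Delta^2}\zeta^2 .$$

**Remark 1.** *For quadratics with a common minimizer, $O(\kappa/\Delta^2)$ iterations halve the expected error. With a constant step size, order κ is needed even without compression: for $H_1=I$ and $H_2=\mathrm{diag}(1,\kappa)$, the preconditioned Hessian has eigenvalues $1$ and $K^2/(4\kappa)$. Compression is therefore free in this worst-case sense when Δ is constant.*

**Remark 2.** *Under Assumption 2, $\zeta_t=0$, so convergence is global for non-quadratic losses too. For different losses with Lipschitz Hessians and a common minimizer, $\zeta_t=O(\|w_t-w^*\|^2)$. This gives local linear convergence for deterministic compressors.*

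**Remark 3.** *For one worker and deterministic compressors, descent above the threshold also follows by adding angles and using the Kantorovich inequality. That argument fails for several workers. Their gradients can partly cancel, and near the threshold $\hat g_t$ can have relative error about $1/2$, however large κ is.*

**Theorem 2.** *Let all workers hold a quadratic whose Hessian has smallest eigenvalue $1$ and largest eigenvalue κ. Let $\delta<\kappa/(\kappa+1)$. There are a deterministic δ-approximate compressor $\mathcal Q$, constants $\beta,c>0$, and a nonempty open set of starting points with the following property. For all step sizes $\alpha_t\in(0,\beta]$, iteration (1) with $\mathcal Q_1=\mathcal Q_2=\mathcal Q$ satisfies*

$$\|g_t\|\ge\tfrac12\|g_0\|\prod_{k<t}(1+c\alpha_k),$$

*and test (2) passes at every iteration for every $\theta\le1/2$.*

**Remark 4.** *On this example the full algorithm of [1] never leaves Case 1, and it diverges exponentially for every small constant step. As printed, the step size condition of [1, Theorem 4] admits all small steps for every $\delta>0$. That theorem therefore needs a restriction on δ. Corollary 1 below covers large steps and the boundary value $\delta=\kappa/(\kappa+1)$, using a pair of compressors.*

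## IV. Unequal Compression Factors

We now take identical workers and $\delta_1,\delta_2\in(0,1)$. For $s>\varepsilon_2$, define

$$c(s)=\frac{s}{s-\varepsilon_2},\qquad r(s)=\frac{\sqrt{s(s+\delta_2)(\varepsilon_1s+\delta_1\varepsilon_2)}}{s-\varepsilon_2},\qquad \psi(s)=|1-\alpha c(s)|+\alpha r(s).$$

**Theorem 3.** *Let all workers hold a quadratic with an invertible, possibly indefinite, Hessian of condition number κ. For every $\alpha>0$, the worst-case rate of (1) is*

$$\rho=\min_{s>\varepsilon_2}\max\{\psi(s),\psi(\kappa^2s)\}.$$

*More precisely, all compressors satisfy $\mathbb E\|w_t-w^*\|^2\le C\rho^{2t}\|w_0-w^*\|^2$, where $C$ depends only on $\kappa,\alpha,\delta_1,\delta_2$. Some deterministic compressors and some $w_0\ne w^*$ give $\|w_t-w^*\|=\rho^t\|w_0-w^*\|$ for all $t$.*

Stability is governed by the single number

$$\Pi=\kappa^2\cdot\frac{1-\delta_1}{\delta_1}\cdot\frac{1-\delta_2}{\delta_2}.$$

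**Corollary 1.** *In the setting of Theorem 3:*

1) *If $\Pi\ge1$, then $\rho>1$ for every $\alpha>0$.*
2) *If $\Pi<1$ and $0<\alpha\le1-\sqrt\Pi$, then $\rho\le1-\frac12\alpha\delta_1\delta_2(1-\sqrt\Pi)$.*
3) *The unit step has $\rho<1$ if and only if $\kappa+\kappa^{-1}<\delta_1\delta_2/(2\sqrt{\varepsilon_1\varepsilon_2})$.*

**Remark 5.** *Accuracy in either round can pay for inaccuracy in the other. When Π is bounded away from $1$, the rate bound has no further dependence on κ.*

**Remark 6.** *Case 2 of [1] replaces $H^{-1}$ by $M=(H^2+\phi^2I)^{-1}H$. In the variable $Mg$, the proof of the upper bound applies with a different positive step size in each eigendirection. Small steps therefore converge if $\Pi<1$ with κ replaced by the condition number of $M$. For singular values of $H$ in $[1,\kappa]$ and $\phi^2=\kappa$, that number is at most $K/(2\sqrt\kappa)$. So this update tolerates $1-\delta$ of order $\kappa^{-1/2}$.*

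The product law extends beyond quadratics. The Lyapunov function is then a mixture of $f$ and DINGO's merit function $\|\nabla f\|^2$.

**Theorem 4.** *Let Assumptions 1 and 2 hold and let the compressors be deterministic. Suppose $\Pi<1$ and $\delta_2\ge\kappa/(\kappa+1)$. From every $w_0$, iteration (1) converges linearly for all sufficiently small α.*

**Remark 7.** *The condition on $\delta_2$ follows from $\Pi<1$ whenever $\delta_2\ge\delta_1$. In this half of the parameter range, $\Pi<1$ is thus the exact condition for guaranteed global convergence.*

## V. Sign and Top-k Compression

The lower bounds above use compressors adapted to the loss. We now fix the compressor in advance. The experiments of [1] use $\mathcal Q(x)=\frac{\|x\|_1}{d}\mathrm{sign}(x)$. We take $\mathrm{sign}(0)=1$, so that each sign costs one bit.

**Theorem 5.** *Let Assumption 2 hold, and use sign compression in both rounds. Put $\kappa_d=(\sqrt d+1)/(\sqrt d-1)$.*

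1) *If Assumption 1 holds with $\kappa<\kappa_d$, then (1) converges linearly for $0<\alpha\le1/\kappa$.*
2) *If $\kappa>\kappa_d$, there are a quadratic satisfying Assumption 1 and a starting point from which no sequence of step sizes gives convergence to $w^*$.*
3) *If $\kappa>3+2\sqrt2$, the quadratic can be chosen so that this failure occurs from every point outside one hyperplane.*

**Remark 8.** *Below $\kappa_d$, the proof shows that $p_t$ is a multiple of $\mathrm{sign}(g_t)$. The guarantee thus ends as soon as the conditioning allows the Hessian to change the direction of a step.*

**Theorem 6.** *Use top-k in both rounds, with $4\le k<d$. If $\kappa<k/(d-k)$, Theorem 1 applies. If $\kappa\ge20\max\{5,k/(d-k)\}$, there is a quadratic satisfying Assumptions 1 and 2 on which (1) has an orbit of period two for every $\alpha\in(0,2]$.*

**Remark 9.** *For large κ, the number of coordinates that top-k can safely discard is therefore $\Theta(d/\kappa)$, up to rounding.*

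## VI. Conclusion and Future Work

A constant compression factor is harmless in either round of a Newton step on a shared quadratic. Compressing both rounds equally requires $\delta>\kappa/(\kappa+1)$. Two questions remain open for workers with different Hessians: the exact region for unequal factors, and global convergence for non-quadratic losses. We also do not know whether every deterministic memoryless quantizer needs $\Omega(\log\kappa)$ bits per coordinate in (1).

## Appendix

We drop the index $t$ when treating a single step.

### A. Proof of Lemma 1

Diagonalize $A$. For an eigenvalue $h\ge1$, put $a=(h-1)/(h+1)\ge0$ and $n=\vartheta+(1-\vartheta)h$. The scalar identity

$$\frac{2ng\hat g}{h}-\frac{\hat g^2}{h^2}+(\hat g-g)^2=(1-\vartheta^2a)g^2+a\Big(\big(1+\tfrac1h\big)\hat g-\vartheta g\Big)^2$$

gives the claim after summing over the coordinates. ∎

### B. Proof of Theorem 1

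Set

$$x=H^{-1}g,\qquad z=\frac1m\sum_iH_i^{-1}\hat g,\qquad S=\frac1m\sum_i\|H_i^{-1}\hat g\|^2,\qquad T=2\langle g,(H+I)^{-1}g\rangle-\frac{\|g\|^2}{K}.$$

Apply Lemma 1 to each $H_i$ with $\vartheta=1$. Its right side is then $2\langle g,(H_i+I)^{-1}g\rangle$. Averaging, and using convexity of the matrix inverse, gives

$$2\langle g,z\rangle\ge S-\|\hat g-g\|^2+2\langle g,(H+I)^{-1}g\rangle .$$

Also $2\langle g,p-z\rangle\ge-\|g\|^2/K-K\|p-z\|^2$. Convexity of the squared norm and Definition 1 give $\mathbb E\|p-z\|^2\le(1-\delta)\mathbb ES$. Hence

$$2\,\mathbb E\langle g,p\rangle\ge\Delta\,\mathbb ES+T-\mathbb E\|\hat g-g\|^2.\tag{3}$$

Next we compare the first round error with $T$. Since $(H_i-I)(\kappa I-H_i)\succeq0$, we have $\frac1m\sum_iH_i^2\preceq KH-\kappa I$. For $h\in[1,\kappa]$,

$$K\Big(\frac{2h^2}{h+1}-\frac{h^2}{K}\Big)-(Kh-\kappa)=\frac{(\kappa-h)(h^2+1)}{h+1}\ge0 .$$

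Applying this in an eigenbasis of $H$ yields $\frac1m\sum_i\|H_ix\|^2\le KT$. Write $g_i=H_ix+(g_i-H_ix)$ and use Young's inequality:

$$\mathbb E\|\hat g-g\|^2\le(1-\delta)\Big[\big(1+\tfrac\Delta2\big)KT+\big(1+\tfrac2\Delta\big)\zeta^2\Big]\le\big(1-\tfrac\Delta2\big)T+\frac{3(1-\delta)}{\Delta}\zeta^2 .$$

The last step uses $(1-\delta)K=1-\Delta$. Moreover $T\ge\langle g,(H+I)^{-1}g\rangle\ge\frac12\langle g,H^{-1}g\rangle$. So (3) becomes

$$2\,\mathbb E\langle g,p\rangle\ge\Delta\,\mathbb ES+\frac\Delta4\langle g,H^{-1}g\rangle-\frac{3(1-\delta)}{\Delta}\zeta^2 .$$

Since $\|z\|^2\le S$ and $\delta>1/2$, we have $\mathbb E\|p\|^2\le2\mathbb ES+2(1-\delta)\mathbb ES\le3\mathbb ES$. Substitute both estimates into

$$f(w-\alpha p)\le f(w)-\alpha\langle g,p\rangle+\tfrac12\kappa\alpha^2\|p\|^2 .$$

The coefficient of $\mathbb ES$ is $\frac\alpha2(3\kappa\alpha-\Delta)\le0$, which proves the first claim. For quadratics, $\langle g,H^{-1}g\rangle=2(f-f^*)$, and the second claim follows by summing a geometric series. ∎

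### C. Proof of Theorem 2

Let $u,v$ be unit eigenvectors with $Hu=u$ and $Hv=\kappa v$. For a small $\eta>0$, define

$$a_\pm=\frac{\kappa v\pm\sqrt\kappa\,u}{K},\qquad z_\pm=H^{-1}a_\pm=\frac{v\pm\sqrt\kappa\,u}{K},$$

$$p_\pm=\frac{-\eta v\pm\sqrt\kappa\,u}{K},\qquad q_\pm=Ha_\pm\pm\frac{\|Ha_\pm\|}{\sqrt K}u .$$

Write a vector as $y=\lambda v+\xi u+y^\perp$, with $y^\perp$ orthogonal to $u$ and $v$. For a small $\beta<\min\{1/2,\kappa^{-3/2}\}$, let $\mathcal C$ be the open cone defined by $|\xi|<\beta\lambda$ and $\|y^\perp\|<\beta\lambda$. The four rays through $z_\pm$ and $Ha_\pm$ are distinct and lie outside $\mathcal C$. Define

$$\mathcal Q(y)=\lambda a_{\mathrm{sign}(\xi)}\quad(y\in\mathcal C),\qquad \mathcal Q(\mu z_\pm)=\mu p_\pm,\quad \mathcal Q(\mu Ha_\pm)=\mu q_\pm\quad(\mu>0),$$

and let $\mathcal Q$ be the identity elsewhere. The relative errors in these three cases are at most $K^{-1/2}+2\beta$, $(1+\eta)K^{-1/2}$ and $K^{-1/2}$. Since $K^{-1}<1-\delta$, the map is δ-approximate for small β and η.

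Suppose $g\in\mathcal C$. Then $\hat g=\lambda a_\pm$ and $p=\lambda p_\pm$, so the next gradient has coordinates

$$\lambda'=\Big(1+\frac{\alpha\eta\kappa}{K}\Big)\lambda,\qquad \xi'=\xi-\frac{\alpha\sqrt\kappa}{K}\lambda\,\mathrm{sign}(\xi),$$

and the same orthogonal part. As $|\xi'|\le\max\{|\xi|,\alpha\lambda/2\}$, it lies in $\mathcal C$ when $\alpha\le\beta$. Since $\lambda\ge\|g\|/2$ on $\mathcal C$, the growth bound holds with $c=\eta\kappa/K$.

Test (2) reads $\langle p_\pm,q_\pm\rangle\ge\theta\|a_\pm\|^2$. We have $\|a_\pm\|^2=\kappa/K$ and $\|Ha_\pm\|\ge\kappa^2/K$. At $\eta=0$, therefore,

$$\frac{\langle p_\pm,q_\pm\rangle}{\|a_\pm\|^2}\ge\frac1K+\frac\kappa K\sqrt{\frac\kappa K}\ge\sqrt{\frac\kappa K}>\frac12 .$$

The strict inequality persists for small η. ∎

### D. Proof of Theorem 3

Scale $H$ so that its eigenvalues satisfy $1\le|h_j|\le\kappa$. For scalars $x,z,p$, put

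$$q_s(x,z,p)=s\big((z-x)^2-\varepsilon_1x^2\big)+(p-z)^2-\varepsilon_2z^2 .$$

The minimum over $z$ is attained at $z=(sx+p)/(s+\delta_2)$, and

$$\min_zq_s(x,z,p)=\frac{s-\varepsilon_2}{s+\delta_2}\big((p-c(s)x)^2-r(s)^2x^2\big).\tag{4}$$

At $x=1$ this equals $F(s,p)/(s+\delta_2)$, where

$$F(s,p)=-\varepsilon_1s^2+(p^2-2p+\delta_1\delta_2)s-\varepsilon_2p^2 .$$

Thus $F(s,p)\le0$ exactly for $p\in J_s=[c(s)-r(s),c(s)+r(s)]$, and $\psi(s)=\max_{p\in J_s}|1-\alpha p|$. Since $F(s,1)<0$, every $J_s$ contains $1$ in its interior.

*Intermediate values of $s$.* Suppose $s_1<s_2$ and $\psi(s_1),\psi(s_2)\le R$. Put $p_\pm=(1\pm R)/\alpha$. Then $p_-<1<p_+$ and $F(s_j,p_\pm)\ge0$ for $j=1,2$. Strict concavity of $F$ in $s$ gives

$$F(s,p_\pm)>0\qquad(s_1<s<s_2).\tag{5}$$

For such $s$, the interval $J_s$ contains $1$ and avoids $p_\pm$. Hence $\psi(s)<R$.

*Upper bound.* By Cauchy–Schwarz, with $c,r,\psi$ evaluated at $s$,

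$$(x-\alpha p)^2\le\psi\Big(|1-\alpha c|\,x^2+\frac\alpha r(p-cx)^2\Big)=\psi^2x^2+\frac{\alpha\psi}{r}\big((p-cx)^2-r^2x^2\big).$$

Put $P(s)=\dfrac{(s-\varepsilon_2)\,r}{(s+\delta_2)\,\alpha\psi}>0$. By (4), for every $z$,

$$P(s)(x-\alpha p)^2\le\psi(s)^2P(s)x^2+q_s(x,z,p).\tag{6}$$

Now let $x_j,z_j,p_j$ be the coordinates of $w-w^*$, $H^{-1}\hat g$ and $p$ in an eigenbasis of $H$. Fix $s>\varepsilon_2$. Then

$$\sum_jq_{sh_j^2}(x_j,z_j,p_j)=s\big(\|\hat g-g\|^2-\varepsilon_1\|g\|^2\big)+\|p-z\|^2-\varepsilon_2\|z\|^2 ,$$

which has nonpositive expectation by Definition 1 and convexity. Let $V=\sum_jP(sh_j^2)x_j^2$. Summing (6) and using the bound for intermediate values gives

$$\mathbb EV_{t+1}\le\max\{\psi(s),\psi(\kappa^2s)\}^2\,\mathbb EV_t .$$

The function $P$ is continuous and positive on $[s,\kappa^2s]$, so $V$ is equivalent to $\|w-w^*\|^2$.

*Lower bound.* The function ψ is continuous and tends to infinity at both ends of $(\varepsilon_2,\infty)$. The difference $\psi(s)-\psi(\kappa^2s)$ is positive near $\varepsilon_2$ and nonpositive at a minimizer of ψ. So there are $s_1$ and $s_2=\kappa^2s_1$ with $\psi(s_1)=\psi(s_2)=:R$.

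For $j=1,2$, choose an endpoint $\pi_j$ of $J_{s_j}$ with $|1-\alpha\pi_j|=R$. Put $\sigma_j=(s_j+\pi_j)/(s_j+\delta_2)$, so that $q_{s_j}(1,\sigma_j,\pi_j)=0$. Here $\sigma_j\ne0$, because $q_s(1,0,p)=s\delta_1+p^2>0$. Write

$$q_s(1,\sigma_j,\pi_j)=sa_j+b_j,\qquad a_j=(\sigma_j-1)^2-\varepsilon_1,\qquad b_j=(\pi_j-\sigma_j)^2-\varepsilon_2\sigma_j^2 .$$

This affine function of $s$ vanishes at $s_j$ and is positive on $(s_1,s_2)$ by (5). Hence $a_1>0>a_2$. Choose $A_1,A_2>0$ satisfying the first identity below. The second then follows from $b_j=-s_ja_j$:

$$A_1^2a_1+\kappa^2A_2^2a_2=0,\qquad A_1^2b_1+A_2^2b_2=0.\tag{7}$$

Let $v_1,v_2$ be unit eigenvectors whose eigenvalues have absolute values $1$ and κ. Set

$$x_t=\sum_{j=1}^2A_j(1-\alpha\pi_j)^tv_j .$$

On the vectors $Hx_t$, let $\mathcal Q_1$ multiply the $v_j$-coordinate by $\sigma_j$. On the vectors $H^{-1}\mathcal Q_1(Hx_t)$, let $\mathcal Q_2$ multiply it by $\pi_j/\sigma_j$. Let both maps be the identity elsewhere.

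Multiplying (7) by $R^{2t}$ shows that both compression bounds hold with equality on these vectors. So $w^*+x_t$ is a trajectory of (1), and $\|x_t\|=R^t\|x_0\|$. The upper bound holds for every $s$, so the minimum defining ρ is attained at $s_1$ and equals $R$. ∎

### E. Proof of Corollary 1

We have $c(s)^2-r(s)^2=c(s)(\delta_1\delta_2-\varepsilon_1s)$.

1) If $\Pi\ge1$, every $s>\varepsilon_2$ satisfies $\varepsilon_1\kappa^2s>\delta_1\delta_2$. At $\kappa^2s$ we then have $c<r$, and so $\psi\ge1-\alpha(c-r)>1$.

2) Take $s=\varepsilon_2/\sqrt\Pi$ and put $\gamma=1-\sqrt\Pi$. On $[s,\kappa^2s]$ we have $c\le1/\gamma$ and $c^2-r^2\ge c\,\delta_1\delta_2\gamma$. Hence $c-r\ge\delta_1\delta_2\gamma/2$. For $\alpha\le\gamma$ we have $\psi=1-\alpha(c-r)$, which gives the bound.

3) For $\alpha=1$, we have $\psi(s)<1$ exactly when $F(s,0)>0$ and $F(s,2)>0$. The inequality

$$F(s,2)=-\varepsilon_1s^2+\delta_1\delta_2s-4\varepsilon_2>0$$

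implies both $F(s,0)>0$ and $s>\varepsilon_2$. So $\rho<1$ exactly when this quadratic has real roots with ratio larger than $\kappa^2$. The roots have sum $\delta_1\delta_2/\varepsilon_1$ and product $4\varepsilon_2/\varepsilon_1$, which gives the stated condition. ∎

### F. Proof of Theorem 4

Put $D=\delta_2+\kappa^2\varepsilon_2$ and $\vartheta=\varepsilon_2\kappa K/D$. Since $\varepsilon_2K\le1$, we have $\vartheta\in[0,1]$. Define

$$V=\vartheta(f-f^*)+\tfrac12(1-\vartheta)\|g\|^2 .$$

Then $\nabla V=Ng$ with $N=\vartheta I+(1-\vartheta)H$. Strong convexity gives $\frac12\|w-w^*\|^2\le V\le\frac12\|g\|^2$.

With $z=H^{-1}\hat g$, we have $2\langle Ng,p-z\rangle\ge-\varepsilon_2\|Ng\|^2-\|z\|^2$. Also $\|N\|\le\kappa-\vartheta(\kappa-1)=\kappa/D$. Lemma 1 and $\|\hat g-g\|^2\le\varepsilon_1\|g\|^2$ now give

$$2\langle\nabla V,p\rangle\ge\Big(\delta_1-\vartheta^2\frac{\kappa-1}{\kappa+1}-\frac{\varepsilon_2\kappa^2}{D^2}\Big)\|g\|^2=\frac{\delta_1\delta_2(1-\Pi)}{D}\|g\|^2=:2c_0\|g\|^2 .$$

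The set $\{V\le V(w_0)\}$ is compact, and $\|p\|\le4\|g\|$. Let $w$ lie in this set and let $w'$ lie between $w$ and $w-\alpha p$. Then

$$\nabla V(w')-\nabla V(w)=N(w')(g(w')-g(w))+(N(w')-N(w))g(w).$$

The Hessian is uniformly continuous on compact sets, so this vector has norm $o(1)\|g(w)\|$ as $\alpha\to0$, uniformly in $w$. For small α it follows that

$$V(w-\alpha p)\le V(w)-\tfrac12\alpha c_0\|g\|^2\le(1-\alpha c_0)V(w).$$

The iterates stay in the compact set and converge linearly. ∎

### G. Proof of Theorem 5

Put $\eta=(\kappa-1)/(\kappa+1)$. Then $\kappa-\kappa_d$ has the same sign as $\eta\sqrt d-1$.

1) Let $s=\mathrm{sign}(g)$. We have $\|\frac{2\kappa}{K}H^{-1}s-s\|\le\eta\sqrt d<1$, so $\mathrm{sign}(H^{-1}s)=s$. Hence $p=b\,\mathcal Q(g)$ with $b=\langle s,H^{-1}s\rangle/d\in[1/\kappa,1]$. Also $\langle g,\mathcal Q(g)\rangle=\|\mathcal Q(g)\|^2\ge\|g\|^2/d$. For $\alpha\le1/\kappa$, each step therefore lowers $f$ by at least $\alpha\|g\|^2/(2\kappa d)\ge\alpha(f-f^*)/(\kappa d)$.

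2) Let $e=(1,0,\dots,0)$, $u=(0,1,\dots,1)$ and $U=\mathrm{span}\{e,u\}$. Let $R$ be the Householder reflection exchanging $e$ and $(u-e)/\sqrt d$. The matrix $H=(1+\eta)(I+\eta R)^{-1}$ has eigenvalues $1$ and κ, and it preserves $U$. We compute

$$(I+\eta R)(u-e)=u+(\eta\sqrt d-1)e,$$

$$(I+\eta R)(u+e)=\Big(1+\frac{2\eta}{\sqrt d}\Big)u+\Big(1+\frac{\eta(d-2)}{\sqrt d}\Big)e .$$

All entries of both vectors are positive. If $x=w-w^*\in U$, then $\mathrm{sign}(Hx)$ is one of $\pm(u\pm e)$. So $p$ is a multiple of the all-ones vector $u+e$. The error stays in $U$, and the difference of its first two coordinates never changes. Any start in $w^*+U$ with a nonzero difference fails.

3) For $d=2$ we have $U=\mathbb R^2$ and $\kappa_2=3+2\sqrt2$. For general $d$, take the direct sum of this $2\times2$ Hessian and an identity block. The first two coordinates of $p$ always agree, so their difference in $w-w^*$ is conserved from every start. ∎

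### H. Proof of Theorem 6

Top-k is $(k/d)$-approximate, which gives the first claim.

For the second, let $n=\min\{d-k,\lfloor k/2\rfloor-1\}$. Choose disjoint sets of coordinates $B_+,B_-,C$ of size $n$, and $D$ of size $k-2n\ge2$. Choose a vector $o$ supported on $D$ whose entries there lie in $\{1,-1,-2\}$, sum to zero, and include at most one $-2$. Then $\|o\|^2\le k+1$. Put

$$b=\mathbf 1_{B_+}-\mathbf 1_{B_-},\qquad p=\sqrt{\tfrac{k+1}{2n}}\,b+o,$$

$$z=0.95\cdot\mathbf 1_C,\qquad y=\sqrt{\tfrac kn}\,\mathbf 1_C+\mathbf 1_D+\tfrac12\mathbf 1_{B_+\cup B_-}.$$

The planes $\mathrm{span}\{p,b\}$ and $\mathrm{span}\{z,y\}$ are orthogonal. The angles between $p$ and $b$, and between $z$ and $y$, are at most $\pi/4$. Moreover,

$$\frac12\sqrt{\frac n{k+1}}\le\frac{\|b/2\|}{\|p\|}\le1\le\frac{\|y\|}{\|z\|}\le\frac{\sqrt{2k/n}}{0.95}.$$

For $0\le\omega\le\pi/4$, the symmetric matrix

$$\begin{pmatrix}\cos\omega&\sin\omega\\ \sin\omega&(1+\sin^2\omega)/\cos\omega\end{pmatrix}$$

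turns the first basis vector through the angle ω. It has determinant $1$ and trace $2/\cos\omega\le2\sqrt2$, so its eigenvalues lie in $[\sqrt2-1,\sqrt2+1]$.

Use a scaled copy of this matrix on each plane and the identity on their orthogonal complement. This gives $H\succ0$ with $Hp=b/2$ and $Hz=y$. Its condition number is at most

$$(3+2\sqrt2)\frac{\sqrt{8k(k+1)}}{0.95\,n}\le\frac{20k}{n}\le20\max\Big\{5,\frac k{d-k}\Big\}.$$

Consider the two gradients

$$g_\pm=y\pm\tfrac12b+\big(1-\tfrac\alpha2\big)\mathbf 1_{B_\mp}.$$

The vector $y\pm b/2$ vanishes on $B_\mp$ and has exactly $k$ nonzero entries, each at least $1$. So the first round returns $y\pm b/2$, and $H^{-1}$ maps this to $z\pm p$.

The vector $p$ vanishes on $C$ and has exactly $k$ nonzero entries, each of magnitude at least $1$. So the second round returns $\pm p$. Since $g_+-g_-=\alpha b/2=\alpha Hp$, iteration (1) exchanges $g_+$ and $g_-$.

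Top-k commutes with positive scaling, so rescaling $H$ to satisfy Assumption 1 preserves this orbit. ∎
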